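\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tn}{t_{\mathrm{neg}}}
\newcommand{\tr}{t_{\mathrm{rw}}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\Cond}{\operatorname{Cond}}

\begin{document}
\title{\bf A Cover Time Comparison of Negative Feedback\\ and Random Walk on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The negative feedback algorithm explores a graph by leaving each node along a least-used outgoing edge, with ties broken at random. Fang, Samorodnitsky and Xu showed that it beats random walk on several special graphs and left general graphs open. We prove that on every connected graph with $n$ nodes its cover time is at most $C\sqrt n$ times that of random walk, and that the exponent $1/2$ is optimal. If all effective resistances are at most $c/\log n$, the factor drops to a universal constant. This condition cannot be relaxed to bounded resistance. Our main tool is a form of Ohm's law for uniformly random routings, which needs no symmetry, expansion or lattice structure.
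\end{abstract}

\section{Introduction}

The cover time of a walk $X_0,X_1,\ldots$ on a finite graph $G=(V,E)$ is the expectation of
\[
T_C=\min\{t:\{X_0,\ldots,X_t\}=V\}.
\]
For simple random walk, effective resistances determine it up to a constant factor on every graph \citep{DLP}. Much less is known about walks that use their history. Two recent examples are treated by \citet{DA} and \citet{Qin}.

\citet{FSX} studied the \emph{negative feedback} algorithm, which counts how often each outgoing edge has been used and chooses uniformly among the least used. They observed that count-based rules in reinforcement learning reduce to it while no reward has been seen. They proved that it covers stars, paths, circles, cliques and deep balanced trees faster than random walk. On a general graph they obtained a comparison of excursion counts, with the feedback applied only at the starting node. How the full algorithm compares with random walk on an arbitrary graph remained open.

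Why do existing tools not settle this? On a graph with $n$ nodes, $m$ edges and diameter $D$, the algorithm needs $O(mD)$ steps however ties are broken \citep{KS,YWB}. For the ratio of the two cover times this gives $O(n)$. On every graph some way of breaking ties attains order $mD$ \citep{Bampas}. Any better bound must therefore use the random ties, and it must do so over long stretches of time in which the walk keeps meeting its own past.

Let $\tn$ and $\tr$ be the cover times of the two algorithms, each from its worst starting node. Our main results are the following.
\begin{itemize}
\item[I.] If all effective resistances are at most $c/\log n$, then $\tn\le C\,\tr$. Thus the upper bound of \citet{DLP} holds for this non-Markovian walk, whatever the geometry of the graph.
\item[II.] On \textbf{every} connected graph,
\[
\tn\le C\sqrt n\;\tr .
\]
\item[III.] Both statements are sharp up to logarithms. There are graphs with $\tn\ge c\sqrt{n/\log n}\;\tr$, and graphs of bounded resistance with $\tn\ge c(\sqrt n/\log n)\,\tr$.
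\end{itemize}
The upper bounds are the main contribution. They rest on an Ohm's law: under the hypothesis of I, with high probability at least $c/R(x,y)$ of the first $\deg(x)$ excursions from $x$ visit $y$, where $R(x,y)$ is the effective resistance.

Section~\ref{sec:form} sets up the model. Section~\ref{sec:ohm} states Ohm's law, and Section~\ref{sec:cover} states the cover time comparisons. Section~\ref{sec:conn} discusses related work and the origin of the techniques, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{Cover Time Formulation}\label{sec:form}

Throughout, $G$ is a connected simple undirected graph with $n\ge2$ nodes, and $d_v$ is the degree of $v$. Each edge gives two opposite \emph{arcs}. The letters $c,C$ denote positive universal constants, and logarithms are natural.

\medskip\noindent\textbf{Random walk algorithm.}
The policy $\pi_{rw}$ leaves the current node by a uniformly random arc. Put $\tr=\max_o\E_{\pi_{rw}}[T_C\mid X_0=o]$. With $\cE_G(h)=\sum_{\{v,w\}\in E}(h(v)-h(w))^2$, the effective resistance is given by
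\[
1/R(x,y)=\min\{\cE_G(h):h(x)=1,\ h(y)=0\}.
\]
It is a metric, it satisfies $R(x,y)\ge1/d_x$ for $x\ne y$, and it does not increase when nodes are merged. Write $\Rm$ for its maximum, put $\rho=\sqrt R$, and let
\begin{equation}\label{eq:gamma}
\gamma=\min_{(V_i)}\ \max_{v\in V}\ \sum_{i\ge0}2^{i/2}\rho(v,V_i),
\end{equation}
where the minimum is over nonempty sets $V_i\subseteq V$ with $|V_0|=1$ and $|V_i|\le2^{2^i}$. This is Talagrand's functional $\gamma_2$. The term $i=0$ shows that $\sqrt{\Rm}\le2\gamma$. We use the known bounds
\begin{equation}\label{eq:known}
\tr\ge m\Rm,\qquad \tr\ge cn\log n,\qquad
\tr\asymp m\gamma^2\asymp m\bigl(\E\max_v\eta_v\bigr)^2,
\end{equation}
due to \citet{Chandra}, \citet{Feige} and \citet{DLP}, respectively. Here $\asymp$ means equality up to universal factors, and $\eta$ is a centered Gaussian field with $\E(\eta_x-\eta_y)^2=R(x,y)$.

\medskip\noindent\textbf{Negative feedback algorithm.}
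The policy $\pi_{neg}$ leaves the current node by an arc chosen uniformly among its outgoing arcs with the fewest previous traversals. All counts start at zero. Put $\tn=\max_o\E_{\pi_{neg}}[T_C\mid X_0=o]$.

Equivalently, each node $v$ carries an infinite \emph{stack} that lists its successive exits. The stack is a sequence of \emph{blocks}, each a uniformly random ordering of the $d_v$ arcs leaving $v$. All blocks are independent.

For $u:V\to\mathbb Z_{\ge0}$ and an arc $a$ leaving $v$, let $\phi_u(a)$ be the number of occurrences of $a$ among the first $u_v$ entries of the stack at $v$. Call $u$ \emph{balanced} if, for every $v$, the sum of $\phi_u$ over the arcs entering $v$ equals $u_v$. The exit counts of the walk are balanced whenever it is back at its starting node. The next two lemmas are deterministic. The first is the usual least action principle \citep[compare][]{Holroyd}.

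\begin{lemma}\label{lem:least}
Let $u$ be balanced and let $S\subseteq V$. Release walkers one after another from $S$, at most $u_x$ of them from each $x\in S$. Each walker follows the unused stack entries until it next enters $S$. Then every node $v$ is exited at most $u_v$ times. In particular, no node with $u_v=0$ is entered.
\end{lemma}

\begin{lemma}\label{lem:layer}
Let $u$ be balanced and put $q_v=\lfloor u_v/d_v\rfloor$.
\begin{itemize}
\item[(a)] If $v$ and $w$ are neighbours, then $|q_v-q_w|\le1$.
\item[(b)] For $j\ge1$, the vector $u^{(j)}_v=\min\{d_v,(u_v-(j-1)d_v)_+\}$ is balanced for the stacks with their first $j-1$ blocks removed.
\end{itemize}
\end{lemma}

Let $\tau_k$ be the time of the $kd_o$-th return to the starting node $o$. The vector $(kd_v)_v$ is balanced, so by time $\tau_k$ only the first $k$ blocks have been used. If some node $z$ is still unvisited, then $q_o=k$ and $q_z=0$, which forces $k\le D\le n-1$. This recovers the classical bound:
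\begin{equation}\label{eq:crude}
\tau_k\le2mk,\qquad T_C\le\tau_{D+1}\le2mn .
\end{equation}

\section{Ohm's Law for Random Routings}\label{sec:ohm}

Consider a finite directed multigraph in which every node $v$ has in-degree and out-degree both equal to $d_v$. A \emph{random routing} $\sigma$ consists of independent uniform bijections $\sigma_v$ from the arcs entering $v$ to the arcs leaving $v$. It is a permutation of the set of all arcs.

Fix a set $S$ of \emph{terminals}. The \emph{strand} of an arc $a$ with tail in $S$ is the trail $a,\sigma(a),\sigma^2(a),\ldots$, up to the first arc with head in $S$. Distinct strands share no arc, and every arc with head in $S$ ends exactly one strand.

Suppose that we trace strands one after another. Each arrival at a node $v\notin S$ uses a new arc, so the next arc is uniform among the unused arcs leaving $v$. Hence \emph{the strands have the same law as walkers that follow one fresh block at each non-terminal node}. We call this the \emph{exposure property}.

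For $S=\{x,y\}$, let $J(x,y)$ be the number of strands from $x$ to $y$. It is also the number from $y$ to $x$. By the exposure property, on $G$ it has the law of the number of excursions that visit $y$ among the first $d_x$ excursions of $\pi_{neg}$ from $x$. Under $\pi_{rw}$ that number has mean $1/R(x,y)$.

Although strands are not Markovian, they obey an electrical inequality once we condition on the arcs they use. For a set $F$ of arcs, define
\[
\Cond(F)=\min\Bigl\{\sum_{(v,w)\in F}(h(v)-h(w))^2:\ h(x)=1,\ h(y)=0\Bigr\}.
\]

\begin{proposition}\label{prop:id}
Let $\Gamma$ be a set of arcs with tails in $\{x,y\}$, chosen independently of the routing, and let $F$ be the union of their strands. Let $Y_{xy}$ and $Y_{yx}$ count those among these strands that go from $x$ to $y$ and from $y$ to $x$. Then
\[
\E[Y_{xy}+Y_{yx}\mid F]\ge\Cond(F).
\]
\end{proposition}

The difficulty is that $F$ could be much thinner than the graph. If every node has many strands to $x$, then $F$ is dense, so it conducts well, so every node has even more strands to $x$. We enter this circle by first diverting all arcs through $x$ and then restoring them one at a time. The outcome is the following theorem.

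\begin{theorem}\label{thm:ohm}
Let $H$ be a connected undirected multigraph without loops, with at most $n$ nodes and fewer than $n^2$ arcs. Suppose that its effective resistances $R(\cdot,\cdot)$ are at most $r$. Then for every node $x$,
\[
\P\Bigl(J(x,y)\le\frac1{256\,R(x,y)}\text{ for some }y\ne x\Bigr)\le5n^4\exp(-2^{-14}/r).
\]
\end{theorem}

Fix $c_0=2^{-18}$. When $r\le c_0/\log n$, the right side is at most $n^{-9}$.

\begin{remark}
Let $N_y$ be the index of the first excursion from $x$ that visits $y$. Theorem 3.1 of \citet{FSX} bounds $\E N_y$ by its random walk value $d_xR(x,y)$ when feedback acts only at $x$. If $\Rm\le c_0/\log n$, Theorem~\ref{thm:ohm} gives $\E_{\pi_{neg}}N_y\le C\,d_xR(x,y)$ with feedback everywhere. Indeed, the first $d_x$ excursions come in uniformly random order, so $N_y$ has conditional mean $(d_x+1)/(J+1)$ when $J=J(x,y)\ge1$. In all cases $N_y\le nd_x$ by \eqref{eq:crude}.
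\end{remark}

\section{Cover Time Comparison}\label{sec:cover}

\textbf{Graphs of low resistance.} Under the hypothesis of Ohm's law, negative feedback loses at most a constant factor.

\begin{theorem}\label{thm:low}
If $\Rm\le c_0/\log n$, then $\tn\le C\,\tr$.
\end{theorem}

A $d$-regular graph with spectral gap $g$ has $\Rm\le2/(dg)$, so the theorem applies when $dg\ge C\log n$. It also applies to graphs that mix slowly. A random geometric graph in the unit square, with mean degree a large constant times $\log n$, satisfies the hypothesis with high probability and has $\tr=O(n\log n)$ \citep{AE}. There we obtain $\tn=O(n\log n)$, whereas $mD$ is of order $n^{3/2}\sqrt{\log n}$.

\medskip\noindent\textbf{Arbitrary graphs.}
Let $\cN$ be the least size of a set $U\subseteq V$ such that every node is within resistance $c_0/(3\log n)$ of some node of $U$. The diameter in the bound $O(mD)$ can be replaced by either of two electrical quantities.

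\begin{theorem}\label{thm:two}
For every connected graph,
\[
\text{\rm(a)}\quad\tn\le Cm\sqrt{n\Rm},\qquad\qquad\text{\rm(b)}\quad\tn\le17\,m\,\cN .
\]
\end{theorem}

Together with Theorem~\ref{thm:low}, these bounds yield our main result.

\begin{theorem}\label{thm:main}
For every connected graph,
\[
\frac{\tn}{\tr}\le C\min\Bigl\{\sqrt n,\ \ \sqrt{m/\log n},\ \ n^{C\tr/m}\log n\Bigr\}.
\]
\end{theorem}

By the last term, a polynomial slowdown is impossible whenever random walk covers the graph in $o(m)$ steps.

\medskip\noindent\textbf{A grid world with corridors.}
For $\ell\ge b\ge2$, take the $b\times b\times\ell$ grid and insert five new nodes into every edge. Call the result $G_{b,\ell}$. Its degrees are at most six, and $n\asymp m\asymp b^2\ell$.

\begin{theorem}\label{thm:ex}
On $G_{b,\ell}$ we have $\E_{\pi_{neg}}[T_C\mid X_0=o]\ge cn\ell$ for every node $o$, while
\[
\Rm\le C(1+\ell/b^2),\qquad\tr\le Cn(\log n+\ell/b^2).
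\]
\end{theorem}

Taking $\ell=\lceil b^2\log b\rceil$ gives $\tn/\tr\ge c\sqrt{n/\log n}$. So the largest ratio over all graphs with at most $n$ nodes is $n^{1/2+o(1)}$. Over graphs of average degree at most six it has exact order $\sqrt{n/\log n}$. Taking $\ell=b^2$ gives $\Rm\le C$ and $\tn/\tr\ge c\sqrt n/\log n$, so bounded resistance is not enough in Theorem~\ref{thm:low}.

\section{Connections and Discussions}\label{sec:conn}

\subsection{Connection with Rotor Walks}
A rotor walk repeats one block forever at each node. \citet{FS} showed that with adversarial rotors it can be faster or slower than random walk, depending on the graph. \citet{BP} proved that with independent uniform initial rotors its range grows like $t^{2/3}$ on the square and honeycomb lattices. Our proof of Theorem~\ref{thm:ex} is in the spirit of their first-passage argument and of the live paths of \citet{AH}. The corridors make it elementary. On $\mathbb Z$, a softened form of negative feedback was analysed by \citet{TV}.

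\subsection{Connection with Loop Models and Sparsification}
Theorem~\ref{thm:ohm} implies that the cycles of $\sigma$ through a single node reach the whole graph. Long trajectories have been established on high-dimensional lattices for the interchange process \citep{ES} and the Lorentz mirror model \citep{EGH}. Our statement concerns a different model and requires a logarithmic margin, but it allows any graph.

Proposition~\ref{prop:id} is a relative of the BEST theorem \citep{BEST}. The plan of feeding an identity that involves effective resistance into a bootstrap comes from \citet{DSZ}, who used it for a supersymmetric spin model. That a random sample of low-resistance edges conducts well is due to \citet{SS}. Replacing a node by a random matching of its arcs resembles approximate Gaussian elimination \citep{KyS,Cohen}. Our chaining argument follows \citet{DLP} and \citet{Lehec}, with Lemma~\ref{lem:link} in place of the Markovian tail bound of \citet{KKLV}.

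\subsection{Connection with Count-Based Exploration}
Consider a deterministic environment whose actions are the arcs of $G$. As \citet{FSX} point out, the UCB rule with random ties coincides with $\pi_{neg}$ until it finds a reward. Theorem~\ref{thm:ex} shows that such a rule can explore polynomially more slowly than uniformly random actions, even though every action can be undone. Theorems~\ref{thm:low} and~\ref{thm:main} limit when this can happen and how large the loss can be.

\section{Conclusion}\label{sec:concl}

We have determined the exponent of the worst-case ratio between the cover times of negative feedback and random walk, and have bounded the ratio by a constant on all graphs of low resistance. Three questions remain open. A factor $\sqrt{\log n}$ separates our upper and lower bounds for general graphs. We do not know whether $c_0/\log n$ in Theorem~\ref{thm:low} can be replaced by a small constant. Finally, that theorem is one-sided and has a large constant, and we do not know whether $\tn/\tr\to1$ when $\Rm\log n\to0$.

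\appendix

\section{Proof of Results in Section~\ref{sec:form}}

\begin{proof}[Proof of Lemma~\ref{lem:least}]
Suppose not, and consider the first moment at which some node $v$ is about to be exited for the $(u_v+1)$-th time. Then $v\notin S$, so $v$ has been entered $u_v+1$ times. But all moves so far are counted by $\phi_u$, which enters $v$ only $u_v$ times. This is a contradiction. Thus all moves are counted by $\phi_u$, which also gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Write $\phi=\phi_u$. Fix $j\ge1$ and let $A=\{v:q_v\ge j\}$. An arc with tail in $A$ has $\phi\ge j$, and an arc with tail outside $A$ has $\phi\le j$. The arcs from $A$ to $V\setminus A$ and those from $V\setminus A$ to $A$ are equal in number, and they carry the same total because $u$ is balanced. Hence all of them have $\phi=j$.

For (a), let $v,w$ be neighbours with $q_v>q_w$ and take $j=q_w+1$. Then $q_v\le\phi(v,w)=q_w+1$.

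For (b), we have shown that all arcs into or out of a node of $A$ have $\phi\ge j$, and that all arcs into or out of any other node have $\phi\le j$. So $\min(\phi,j)$ has equal inflow and outflow at every node. The same is then true of $\min(\phi,j)-\min(\phi,j-1)$, which is the indicator of the entries used from the $j$-th blocks.
\end{proof}

\section{Proof of Results in Section~\ref{sec:ohm}}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Condition on $F$, which determines $\Gamma$. At each non-terminal node $v$, the set $F$ has the same number $k_v$ of entering and leaving arcs. A \emph{routing of $F$} is a choice of a bijection between them at each such node. It splits $F$ into strands and possibly some cycles that avoid the terminals. The union of the strands of $\Gamma$ equals $F$ exactly when $\sigma$ extends a cycle-free routing of $F$. Each such routing is extended with probability $\prod_{v\ne x,y}(d_v-k_v)!/d_v!$. Hence, given $F$, the routing of $F$ is uniform among the cycle-free ones.

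Encode a routing of $F$ by the $F\times F$ matrix $\Pi$ with $\Pi(e,e')=1$ if $e$ is routed to $e'$, and zeros elsewhere. The rows of arcs entering a terminal vanish. For any $0/1$ matrix with at most one $1$ in each row and column, $\det(I-\Pi)$ is $0$ if there is a cycle and $1$ otherwise. Let $a\in\Gamma$, let $b\in F$ enter a terminal, and let $E_{ba}$ be the matrix unit in position $(b,a)$. Then
\[
\det(I-\Pi)-\det(I-\Pi-E_{ba})
=\mathbf 1\{\text{there is no cycle, and the strand of $a$ ends with $b$}\}.
\]

Now let $\Pi$ be uniform over \emph{all} routings of $F$, and put $Q=\E\Pi$. We claim that
\begin{equation}\label{eq:det}
\E\det(M-\Pi)=\det(M-Q)\quad\text{for every fixed matrix }M.
\end{equation}
Fix the bijections at all nodes except $v$. The determinant is then a fixed linear combination of the minors of the $k_v\times k_v$ permutation submatrix that belongs to $v$. Minors of order at most one are affine in this submatrix. A minor of order at least two has mean zero, because exchanging two of its rows preserves the law of the submatrix. The same minor of the mean submatrix vanishes, because the mean has rank one. So we may replace the submatrix by its mean. Doing this at each node in turn proves \eqref{eq:det}.

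In particular $\det(I-Q)>0$, since a cycle-free routing exists. The substochastic matrix $Q$ therefore has spectral radius less than one. By the matrix determinant lemma,
\[
\P(\text{the strand of $a$ ends with $b$}\mid F)
=1-\frac{\det(I-Q-E_{ba})}{\det(I-Q)}=(I-Q)^{-1}(a,b)=\sum_{t\ge0}Q^t(a,b).
\]
This is the probability that simple random walk on the directed graph $F$, started along $a$, first enters a terminal through $b$.

Let $h(v)$ be the probability that this random walk, started at $v$, reaches $x$ before $y$, so that $h(x)=1$ and $h(y)=0$. Define $h$ arbitrarily at non-terminal nodes that $F$ does not touch. We have shown that $\E[Y_{xy}\mid F]=\sum_{(x,w)\in F}(1-h(w))$. Finally,
\[
\sum_{(v,w)\in F}(h(v)-h(w))^2=\sum_{(v,w)\in F}\bigl(h(w)^2-h(v)^2\bigr)+2\sum_{(v,w)\in F}h(v)\bigl(h(v)-h(w)\bigr).
\]
The first sum on the right is the in-degree minus the out-degree of $x$ in $F$, which is $Y_{yx}-Y_{xy}$. In the second sum only $v=x$ contributes, since $h$ is harmonic at non-terminal nodes and $h(y)=0$. So the left side equals $\E[Y_{xy}+Y_{yx}\mid F]$, and it is at least $\Cond(F)$.
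\end{proof}

The next proof uses two standard inequalities. A binomial or hypergeometric variable with sample size $j$ deviates from its mean by at least $\varepsilon j$, in a given direction, with probability at most $e^{-2\varepsilon^2j}$ \citep{Hoeffding}. Consider also a sum of independent positive semidefinite matrices of dimension at most $n$, each of norm at most $r$. If the sum has mean $\mu I$, then its least eigenvalue is below $\mu/2$ with probability at most $ne^{-\mu/(8r)}$ \citep[Theorem 1.1]{Tropp}.

\begin{proof}[Proof of Theorem~\ref{thm:ohm}]
We may assume $r\le2^{-14}$, since otherwise the bound exceeds one. Put $L=1/(512r)\ge32$. All degrees are at least $1/r$.

List the arcs not incident to $x$ as $a_1,\ldots,a_M$. Obtain the directed multigraph $H_i$ by replacing each arc $(v,w)$ among $a_1,\ldots,a_i$ with two arcs $(v,x)$ and $(x,w)$. In-degrees still equal out-degrees. The arcs at each $v\ne x$ are naturally identified with those in $H$, so we can use the same $\sigma_v$ in every $H_i$.

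For $v\ne x$, let $J_i(v)$ be the value of $J(x,v)$ in $H_i$, counted as strands from $v$ to $x$. In $H_M$ every arc from $v$ goes to $x$. Replacing one arc changes at most one strand from $v$. Therefore
\begin{equation}\label{eq:cont}
J_M(v)=d_v\ge2L,\qquad J_i(v)\ge J_{i+1}(v)-1 .
\end{equation}
We will show that for each $i$ and each $y\ne x$,
\begin{equation}\label{eq:gap}
\P\Bigl(\min_{v\ne x}J_i(v)\ge L\ \text{ and }\ J_i(y)\le\frac1{256R(x,y)}\Bigr)\le5n\exp(-2^{-14}/r).
\end{equation}
This implies the theorem. Suppose that none of these at most $n^3$ events occurs. If $\min J_{i+1}\ge2L$, then $\min J_i\ge L$ by \eqref{eq:cont}, and so $J_i(y)>1/(256R(x,y))\ge2L$ for all $y$. Downward induction from $i=M$ gives this lower bound for $H_0=H$.

To prove \eqref{eq:gap}, work in $H_i$ with terminals $x,y$. Let $\Gamma$ contain all arcs leaving $x$, and each arc leaving $y$ independently with probability $1/2$. Let $F$ be the union of their strands, and let $k_v$ be the out-degree of $v$ in $F$. Call $F$ \emph{dense} if $k_v>d_v/4$ for all $v\ne x,y$. Put $\kappa=1/(16R(x,y))\ge1/(16r)$.

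\medskip\noindent\textbf{Step 1: many strands make $F$ dense.}
Fix $v\ne x,y$ and condition on $\sigma_w$ for $w\notin\{x,y,v\}$. This determines the strands for the terminal set $\{x,y,v\}$. Call an arc leaving $v$ \emph{escaping} if its strand ends in $\{x,y\}$, and let $j$ be the number of escaping arcs. Then $j\ge J_i(v)$. There are also exactly $j$ strands from $\{x,y\}$ to $v$. The number $j'$ of them that start in $\Gamma$ stochastically dominates $\mathrm{Bin}(j,1/2)$.

Now condition on $\Gamma$ as well, and trace its strands with terminals $x,y$. Exactly $j'$ of them visit $v$. Each of these keeps returning to $v$ until it takes an escaping arc. By the exposure property, the arcs leaving $v$ are taken in a uniformly random order. If $k_v\le d_v/4$, the number $Z$ of escaping arcs among the first $\lfloor d_v/4\rfloor$ in this order is at least $j'$. The variable $Z$ is hypergeometric with sample size $j$ and mean at most $j/4$. Each of the events $j'\le3j/8$ and $Z\ge3j/8$ has probability at most $e^{-j/32}$. Summing over $v$, we get
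\begin{equation}\label{eq:s1}
\P(\min J_i\ge L,\ F\text{ is not dense})\le2ne^{-L/32}.
\end{equation}

\noindent\textbf{Step 2: a dense $F$ conducts well.}
We claim that
\begin{equation}\label{eq:s2}
\P(F\text{ is dense},\ \Cond(F)<\kappa)\le2ne^{-1/(64r)}.
\end{equation}
This event depends only on $F$, so we may generate $F$ in another way. Give the arcs of $H_i$ independent uniform labels in $[0,1]$. At $y$, put an arc in $\Gamma$ if its label is at most $1/2$. At non-terminal nodes, use the outgoing arcs in increasing order of label. By the exposure property, $F$ has the correct law.

Let $F_0$ be the set of arcs with label at most $1/8$. Except with probability $ne^{-1/(32r)}$, every non-terminal $v$ has at most $d_v/4$ outgoing arcs in $F_0$. In that case a dense $F$ contains $F_0$.

Let $\cE_i(h)$ be the sum of $(h(v)-h(w))^2$ over the arcs of $H_i$. Each edge of $H$ gives two arcs, and $(h(v)-h(x))^2+(h(x)-h(w))^2\ge\frac12(h(v)-h(w))^2$. Hence $\cE_i\ge\cE_H$, and for any two nodes
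\[
(h(v)-h(w))^2\le r\,\cE_H(h)\le r\,\cE_i(h).
\]
Use $\cE_i$ as the squared norm on functions modulo constants. Then the quadratic form of each arc has norm at most $r$, and these forms sum to the identity. Apply the matrix inequality with $\mu=1/8$. Except with probability $ne^{-1/(64r)}$, we have $\sum_{(v,w)\in F_0}(h(v)-h(w))^2\ge\cE_H(h)/16$ for all $h$, and hence $\Cond(F_0)\ge\kappa$. This proves \eqref{eq:s2}.

\medskip\noindent\textbf{Step 3: a conducting $F$ has many strands.}
Return to the routing. Write $J=J_i(y)$, $Y=Y_{xy}+Y_{yx}$ and $f=Y_{xy}-Y_{yx}$. The net flow $f$ is determined by $F$. We have $Y_{xy}=J$, so $f\le J$ and $Y\le2J$. Given the routing, $f$ has law $\mathrm{Bin}(J,1/2)$. The event $\mathcal A=\{\Cond(F)\ge\kappa,\ f\le\kappa/16\}$ is determined by $F$, so Proposition~\ref{prop:id} gives
\begin{align*}
\kappa\,\P(\mathcal A)\le\E[Y;\mathcal A]
&\le\frac\kappa2\P(\mathcal A)+\E[2J;\ J>\kappa/4,\ f\le J/4]\\
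&\le\frac\kappa2\P(\mathcal A)+\sup_{j\ge\kappa/4}2je^{-j/8}
=\frac\kappa2\P(\mathcal A)+\frac\kappa2e^{-\kappa/32}.
\end{align*}
The last equality uses $\kappa/4\ge8$. Thus
\begin{equation}\label{eq:s3}
\P(\Cond(F)\ge\kappa,\ J\le\kappa/16)\le\P(\mathcal A)\le e^{-1/(512r)}.
\end{equation}
Adding \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} proves \eqref{eq:gap}.
\end{proof}

\section{Proof of Results in Section~\ref{sec:cover}}

Give the arcs of $G$ independent uniform labels in $[0,1]$, and let the first block at each node list its arcs in increasing order of label. Let $\nu_x(s)$ be the number of arcs leaving $x$ with label at most $s$. Let $u^{x,s}$ be the exit counts of the walk started at $x$ and run for $\nu_x(s)$ excursions. All these vectors are defined from the same stacks. They are balanced, and by Lemma~\ref{lem:least} they use only first blocks.

Write $(x,s)\to(y,t)$ if $u^{x,s}_y>\nu_y(t)$. In that case $u^{x,s}_y\ge1$, and Lemma~\ref{lem:least} with $S=\{y\}$ gives $u^{x,s}\ge u^{y,t}$.

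\begin{lemma}\label{lem:link}
Suppose $\Rm\le c_0/\log n$. For $x\ne y$ and $0\le t\le s\le1$,
\[
\P\bigl((x,s)\not\to(y,t)\bigr)\le\exp\Bigl(-\frac{(\sqrt s-\sqrt t)^2}{256R(x,y)}\Bigr)+n^{-9}.
\]
\end{lemma}

\begin{proof}
By the exposure property, we may generate the walk from the labels at $x$ and $y$ and an independent routing elsewhere. The walk is then a concatenation of strands with terminals $x,y$. Let $\xi$ count the strands from $x$ to $y$ whose first arc has label at most $s$. Let $\zeta$ count the strands from $y$ to $x$ whose first arc has label at most $t$. The walk crosses from $x$ to $y$ exactly $\xi$ times, and it crosses back equally often. If it leaves $y$ at most $\nu_y(t)$ times, then $\xi\le\zeta$.

Given the routing, $\xi$ and $\zeta$ are independent with laws $\mathrm{Bin}(J,s)$ and $\mathrm{Bin}(J,t)$, where $J=J(x,y)$. Hence
\[
\P(\xi\le\zeta\mid J)\le\inf_{\theta\ge0}\exp\bigl(Js(e^{-\theta}-1)+Jt(e^\theta-1)\bigr)=\exp\bigl(-J(\sqrt s-\sqrt t)^2\bigr).
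\]
Now apply Theorem~\ref{thm:ohm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Fix the starting node $o$. Let $g(s)$ be the probability that the first $\nu_o(s)$ excursions fail to cover $V$. We first show that
\begin{equation}\label{eq:tail}
g(s)\le8\exp\bigl(-s/(64\gamma)^2\bigr)+n^{-7},\qquad0\le s\le1 .
\end{equation}
Take optimal sets in \eqref{eq:gamma}. We may assume $V_I=V$, where $I\ge1$ is the least index with $2^{2^I}\ge n$. For a node $v$, let $p_i$ be a nearest point of $V_i$ to $v$, and put $p_{-1}=o$. Then $p_I=v$. By the triangle inequality,
\[
\sum_{i=0}^I2^{i/2}\rho(p_{i-1},p_i)\le\gamma+(1+\sqrt2)\gamma\le4\gamma .
\]
Put $\lambda=\sqrt s/(64\gamma)$ and $s_{-1}=s$, and define
\[
\sqrt{s_i}=\sqrt{s_{i-1}}-16\lambda\,2^{i/2}\rho(p_{i-1},p_i).
\]
The right sides are nonnegative by the previous bound.

Whenever $p_{i-1}\ne p_i$, call the relation $(p_{i-1},s_{i-1})\to(p_i,s_i)$ a \emph{link} of stage $i$. Suppose that all links for a node $v\ne o$ hold. Then $u^{o,s}\ge u^{p_i,s_i}$ for every $i$, and the last link gives $u^{o,s}_v\ge1$.

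A link of stage $i$ is determined by $(p_0,\ldots,p_i)$. So as $v$ varies there are at most $4^{2^i}$ links of stage $i$, and at most $n(I+1)\le n^2$ links in all. By Lemma~\ref{lem:link}, a link of stage $i$ fails with probability at most $e^{-\lambda^22^i}+n^{-9}$. Thus $g(s)\le\sum_{i\ge0}(4e^{-\lambda^2})^{2^i}+n^{-7}$. This gives \eqref{eq:tail} if $4e^{-\lambda^2}\le1/2$, and otherwise \eqref{eq:tail} is trivial.

It remains to count steps. Generate the walk up to time $\tau_1$ from the labels at $o$ and an independent routing $\sigma$. Its excursions are the strands with terminal $o$, run in the order of their first labels. Their total length is at most $2m$.

Given $\sigma$, let $g_a(s\mid\sigma)$ be the probability that the strands with first label at most $s$, other than the strand of $a$, fail to cover $V$. The strand of $a$ is started before time $T_C$ with conditional probability $\int_0^1g_a(s\mid\sigma)\,ds$. We have $g(s\mid\sigma)\ge(1-s)g_a(s\mid\sigma)$, and both factors on the right are nonincreasing in $s$. By Chebyshev's integral inequality, $\int_0^1g_a(s\mid\sigma)\,ds\le2\int_0^1g(s\mid\sigma)\,ds$. Multiply by the length of the strand, sum over $a$, and average over $\sigma$. With \eqref{eq:tail} this yields
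\[
\E\min(T_C,\tau_1)\le4m\int_0^1g(s)\,ds\le Cm\gamma^2+4mn^{-7}.
\]
If $T_C>\tau_1$, then $J(o,y)=0$ for some $y$, which has probability at most $n^{-9}$. By \eqref{eq:crude} and \eqref{eq:known}, we conclude that $\E T_C\le Cm\gamma^2+C\le C'\tr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
Fix $z\ne o$. Let $h$ be the potential of a unit current from $o$ to $z$. Thus $\sum_{w\sim v}(h(v)-h(w))=\mathbf 1\{v=o\}-\mathbf 1\{v=z\}$ and $\cE_G(h)=R(o,z)$.

For $v\ne o,z$, the numbers $\alpha_w=h(w)-h(v)$, $w\sim v$, sum to zero. Put $e_v=\sum_{w\sim v}\alpha_w^2$, so that $\sum_ve_v\le2\Rm$. Let $Z_{v,j}$ be the largest absolute partial sum of the $\alpha_w$ in the order of the $j$-th block at $v$. It has the law of $\sup_t|\sum_w\alpha_w(\mathbf 1\{\omega_w\le t\}-t)|$ with independent uniform $\omega_w$. Symmetrize with independent signs $\varepsilon_w$, and then apply L\'evy's maximal inequality given the $\omega_w$. For $\lambda>0$ this gives
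\begin{equation}\label{eq:mgf}
\E e^{\lambda Z_{v,j}}\le\E\exp\Bigl(2\lambda\sup_t\Bigl|\sum_w\varepsilon_w\alpha_w\mathbf 1\{\omega_w\le t\}\Bigr|\Bigr)
\le2\,\E e^{2\lambda|\sum_w\varepsilon_w\alpha_w|}\le4e^{2\lambda^2e_v}.
\end{equation}

Suppose that $z$ is unvisited at time $\tau_k$, and define $q$ from the exit counts as in Lemma~\ref{lem:layer}. The increments of $h$ along the closed walk sum to zero. Exits from $o$ contribute $-k$, and complete blocks at other nodes contribute nothing. Therefore
\[
k\le\sum_{v\ne o,z}Z_{v,q_v+1}.
\]
For a fixed function $q$ the terms are independent. By \eqref{eq:mgf} with $\lambda=k/(8\Rm)$, this inequality has probability at most $4^n\exp(-k^2/(16\Rm))$. Since $q_o=k$, Lemma~\ref{lem:layer}(a), applied along a spanning tree, leaves at most $3^n$ possible functions $q$. Summing over $q$ and $z$, we obtain
\[
\P(T_C>2mk)\le n\,12^n e^{-k^2/(16\Rm)}\le\exp\bigl(3n-k^2/(16\Rm)\bigr).
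\]
Since $n\Rm\ge1$, it follows that $\E T_C\le2m\sum_{k\ge0}\P(T_C>2mk)\le Cm\sqrt{n\Rm}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
Put $r=c_0/(3\log n)$. Fix a set $U$ of size $\cN$ and, for each node $v$, a node $p(v)\in U$ with $R(v,p(v))\le r$. Call a pair $(A,B)$ of disjoint node sets \emph{close} if $U\subseteq A\cup B$ and some node of $A$ is within resistance $r$ of some node of $B$.

Given such a pair, release $d_v$ walkers from each $v\in A$, in a fixed order. Let them follow the $j$-th blocks until they enter $A\cup B$. By Lemma~\ref{lem:least} they need no other blocks. Say that $j$ \emph{separates} the pair if no walker ends in $B$.

Merge $A$ into a node $x$ and $B$ into a node $y$, and delete loops. All resistances in the resulting multigraph are at most $3r=c_0/\log n$. By the exposure property and Theorem~\ref{thm:ohm},
\begin{equation}\label{eq:sep}
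\P(j\text{ separates }(A,B))=\P(J(x,y)=0)\le n^{-9}.
\end{equation}
Events of this kind with distinct $j$ are independent.

Let $k=8\cN$ and suppose that $T_C>\tau_k$. Then $k\le n-1$. Define $q$ from the exit counts at time $\tau_k$. By Lemmas~\ref{lem:least} and~\ref{lem:layer}(a), its set of values is $\{0,\ldots,k\}$. If $q\ge j$ on $A$ and $q\le j-2$ on $B$, then $u^{(j)}_v=d_v$ on $A$ and $u^{(j)}_v=0$ on $B$. By Lemmas~\ref{lem:layer}(b) and~\ref{lem:least}, $j$ then separates $(A,B)$.

The values of $q$ on $U$ cut $[0,k]$ into at most $\cN+1$ intervals. For each such interval $[\alpha,\beta]$ with $\beta-\alpha\ge2$, choose a node $v$ with $q_v=\mu:=\lfloor(\alpha+\beta)/2\rfloor$. Split $U$ into the set $U^+$ where $q\ge\beta$ and the set $U^-$ where $q\le\alpha$. There are two cases.
\begin{itemize}
\item If $p(v)\in U^+$, then $(U^+,U^-\cup\{v\})$ is close, and every $j\in[\mu+2,\beta]$ separates it.
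\item If $p(v)\in U^-$, then $(U^+\cup\{v\},U^-)$ is close, and every $j\in[\alpha+2,\mu]$ separates it.
\end{itemize}
So each interval supplies at least $(\beta-\alpha-3)/2$ indices in $(\alpha,\beta]$. In total we get at least $(k-3\cN-3)/2\ge\cN$ distinct indices, each separating a close pair.

These indices and pairs are determined by the values of $q$ on $U$ and by the chosen nodes. There are at most $n^{\cN}n^{\cN+1}$ possibilities for these data. By \eqref{eq:sep} and independence,
\[
\P(T_C>\tau_k)\le n^{2\cN+1}\,n^{-9\cN}\le n^{-6}.
\]
Now \eqref{eq:crude} gives $\E T_C\le16m\cN+2mn^{-5}\le17m\cN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:two}(a), the bound $\sqrt{\Rm}\le2\gamma$, and \eqref{eq:known},
\begin{equation}\label{eq:big}
\tn/\tr\le C\sqrt n/\gamma .
\end{equation}
Since $\gamma^2\ge cn\log n/m$ by \eqref{eq:known}, the second bound follows.

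If $\Rm\le c_0/\log n$, Theorem~\ref{thm:low} gives the other two bounds. So assume $\Rm>c_0/\log n$. Then $m\le C\,\tr\log n$ by \eqref{eq:known}.

For the optimal sets in \eqref{eq:gamma}, every node is within resistance $2^{-i}\gamma^2$ of a node of $V_i$. Take the least $i\ge0$ for which this is at most $r=c_0/(3\log n)$. Either $i=0$ and $\cN=1$, or $\cN\le2^{2^i}\le2^{2\gamma^2/r}$. In both cases $\cN\le n^{C_1\gamma^2}$ with $C_1=6\log2/c_0$. Theorem~\ref{thm:two}(b) now gives
\begin{equation}\label{eq:small}
\tn/\tr\le Cn^{C_1\gamma^2}\log n .
\end{equation}
As $\gamma^2\le C\tr/m$, this is the third bound. For the first bound, use \eqref{eq:small} when $C_1\gamma^2\le1/4$ and \eqref{eq:big} otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Call the original grid nodes \emph{junctions} and the subdivided edges \emph{corridors}.

\medskip\noindent\textbf{Negative feedback.}
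Since $T_C\ge n-1$, we may assume that $\ell$ is large. Call a corridor, oriented from $v$ to $v'$, \emph{$j$-open} if at each of its five inner nodes the $j$-th block begins with the arc towards $v'$. This has probability $1/32$, independently for distinct corridors and distinct $j$.

Let $k=\lfloor\ell/40\rfloor$, let $o'$ be a junction nearest to $o$, and put $W_{k+1}=\{o'\}$. For $j=k,\ldots,1$, form $W_j$ by adding to $W_{j+1}$ all its grid neighbours, and then all junctions reachable from the enlarged set along $j$-open corridors. For a junction $v$, let $q_v$ be the number of $j\in[1,k]$ with $v\in W_j$. The values at adjacent junctions differ by at most one.

We construct a balanced vector $u$. Put $u_v=q_vd_v$ at junctions. Inside a corridor whose ends both have value $j$, put $u=2j$. If instead $q_v=j$ and $q_{v'}=j-1$, the corridor from $v$ to $v'$ is not $j$-open. So at some inner node $p$ the $j$-th block begins with the arc towards $v$. Put $u=2j$ at the inner nodes before $p$, $u_p=2j-1$, and $u=2j-2$ at the inner nodes after $p$. Then $\phi_u$ takes equal values on the two arcs of every edge, so $u$ is balanced. Also $u_o=kd_o$. By Lemma~\ref{lem:least}, every junction visited by time $\tau_k$ lies in $W_1$.

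Fix a junction $z$ at grid distance at least $\ell/4$ from $o'$. If $z\in W_1$, there is a grid walk from $o'$ to $z$ made of $k$ pieces. The piece with index $j$ is at most one arbitrary step, followed by a self-avoiding $j$-open path. Give each such walk from $o'$, wherever it ends, the weight $2^{\text{length}}$. The expected total weight is at most
\[
\Bigl((1+12)\sum_{t\ge0}(12/32)^t\Bigr)^k\le32^k .
\]
Hence $\P(z\in W_1)\le2^{5k-\ell/4}\le1/2$, and so $\P(T_C>\tau_k)\ge1/2$.

By Lemma~\ref{lem:layer}(a), at time $\tau_k$ every node within distance $k/2$ of $o$ has been exited at least $k/2$ times. There are at least $cn$ such nodes because $b\le\ell$. Thus $\tau_k\ge cn\ell$, which proves the lower bound.

\medskip\noindent\textbf{Random walk.}
Resistances in three-dimensional tori are bounded \citep{Chandra}. Folding the torus of side $2b$ onto the $b\times b\times b$ grid shows that the same holds in that grid. By averaging unit flows inside such a cube, we can send a unit of flow from any junction to the uniform distribution on its $b\times b$ cross-section with bounded energy. The uniform unit flow between two cross-sections at grid distance $t$ has energy $6t/b^2$. Give each inner node the third coordinate of a nearest junction. Thomson's principle then gives
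\[
R(x,y)\le C\bigl(1+|x_3-y_3|/b^2\bigr),
\]
which is the bound on $\Rm$.

It follows that the increments of $\eta$ have variances at most those of $C'(g_x+\beta(x_3/b^2))$, where the $g_x$ are independent standard normal variables and $\beta$ is an independent Brownian motion. The Sudakov--Fernique inequality gives $\E\max_x\eta_x\le C(\sqrt{\log n}+\sqrt\ell/b)$. The bound on $\tr$ now follows from \eqref{eq:known}.
\end{proof}

\end{document}
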